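# Disagreement identifies the optimal pivot for aggregating judgments

Claude

*Autonomous unpublished manuscript*

**Abstract**

How far should a decision maker move away from the average forecast when experts use overlapping information? Pivoting corrects the average prediction by a multiple of its distance from the average meta-prediction. The best multiple depends on the information structure, which is unknown. This paper shows that, for Bayesian experts with a common prior and any information structure, the best multiple is a ratio of two expected covariances across experts. It can therefore be learned without observing outcomes. The Instrumented Pivot algorithm estimates it from the reports of $N$ experts on one question. In symmetric Gaussian structures of any dimension, its mean squared error is within $O(1/N)$ of the minimax error of a decision maker who knows everything except the prior mean. The leading constant depends on the expected covariance matrix of the two reports, and it is locally optimal when that matrix is nonsingular. In large crowds with independent Gaussian sources, the algorithm is at least as accurate as minimal pivoting, knowledge-weighting and Surprising Overshoot, and its advantage can be an arbitrarily large factor. In other structures it approaches the best pivot if the covariances are stable or are pooled over many unresolved questions.

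**Keywords:** Wisdom of Crowds, Judgment Aggregation, Meta-predictions, Shared Information

## 1 Introduction

Forecasters draw on many sources. Some are known to everyone, some to most of the crowd, and some reach each person only faintly. A simple average gives too much weight to the first kind and too little to the last. Recruiting more forecasters does not remove this error.

Following Prelec et al. (2017) and Palley and Soll (2019), one can ask each forecaster for a prediction $x_i$ and for a meta-prediction $z_i$ of the average prediction. Palley and Soll propose estimates of the form $\bar x+u(\bar x-\bar z)$, called pivots. The difficulty is to choose the slope $u$. Minimal pivoting takes $u=1$, and neutral pivoting takes $u=2$ (Rilling, 2024). Using realized outcomes, Rilling finds that the best slope ranges from about 1.5 to 7.8 across twelve data sets.

Knowledge-weighting (Palley and Satopää, 2023) and the Surprising Overshoot (SO) algorithm (Peker, 2023) let the reports determine the correction. Their theory assumes one public signal and one kind of private signal. Peker also finds empirically that SO does especially well when predictions are dispersed. This raises the question of how much the disagreement in a crowd reveals about the right way to aggregate it.

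This paper shows that expected disagreement determines the best pivot. The resulting Instrumented Pivot (IP) estimate is, up to a small regularization,

$$\bar x+\frac{\operatorname{cov}(x,\,x-z)}{\operatorname{cov}(z,\,x-z)}\,(\bar x-\bar z),\tag{1}$$

where covariances are taken across forecasters. All results assume a common prior and exact Bayesian reports.

Theorem 1 shows that, with expected covariances, (1) is the best pivot in every information structure. It requires no linearity, symmetry or independence. This pivot is at least as accurate as any affine recalibration of $\bar x$ that unlimited past data could deliver.

Theorems 2 and 3 concern a single question in a symmetric Gaussian structure. There the IP algorithm comes within $O(1/N)$ of the minimax risk over all rules, linear or not, that know the structure up to its mean. The bound extends to higher-order meta-predictions. With two reports and a nonsingular covariance matrix, no rule has a better leading constant in the local minimax sense.

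Theorems 4 and 5 treat large crowds with independent Gaussian sources. The first ranks the existing algorithms. SO is the best of minimal pivoting, knowledge-weighting and SO, but it can miss almost all of the attainable improvement. The second recovers the diffuse-prior posterior probability of a threshold event from probabilistic reports. Theorem 6 gives guarantees for other structures when the pattern of disagreement is stable or predictable.

Several other papers study aggregation with higher-order beliefs. Chen et al. (2026) recover a state from a finite set by regressing vectors of beliefs, and use instruments to handle endogeneity in reports. Kong (2024) bounds worst-case regret, mainly for two forecasters. Frongillo et al. (2025) study sums of independent overlapping signals. They aggregate exactly with tailored questions of order up to $N$, and show that their linear rules need order about $\sqrt N$ in the worst case. The present paper keeps the two standard questions and adapts to the structure at hand. Dispersion has also been used to fit parametric models of information overlap, without meta-predictions (Barron et al., 1998; Satopää et al., 2016; Satopää, 2022).

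Section 2 sets up the framework and Section 3 defines the algorithm. Section 4 gives the results for Gaussian structures, Section 5 considers other structures, and Section 6 concludes. Proofs are in Appendix A.

## 2 The Framework

A decision maker (DM) wants to estimate a random quantity $\theta$ with finite variance. Each of $N\ge2$ agents observes a signal $t_i$. The joint law of $(\theta,t_1,\dots,t_N)$ is the *information structure*. The agents know it and the DM does not. Write $E_i=E[\,\cdot\mid t_i]$.

The *risk* of an estimate is its mean squared error. If $\theta$ is the objective probability of an event, differences in risk are differences in expected Brier loss. Let $R_{\rm full}$ be the risk of $E[\theta\mid t_1,\dots,t_N]$.

A structure is *symmetric Gaussian* if $(\theta-s,t_1,\dots,t_N)$ is centered and jointly normal, with a law that is invariant under permutations of the agents. The signals may have any finite dimension. The constant $s$ represents public information and is unknown to the DM.

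The leading example is a *source model*:

$$\theta=s+\xi_1+\dots+\xi_G+\varepsilon,\qquad t_{ig}=\xi_g+\zeta_{ig}.$$

All the variables $\xi_g,\zeta_{ig},\varepsilon$ are independent, centered and normal. Source $g$ has variance $V_g>0$, and each agent sees it with reliability $\omega_g=V_g/\operatorname{Var}t_{ig}\in(0,1)$. Its *sharing level* is $p_g=\omega_g+(1-\omega_g)/N$. The case $G=1$ is the Gaussian counterpart of the model in Peker (2023).

## 3 The Instrumented Pivot algorithm

### 3.1 Belief elicitation

Each agent supplies $k\ge2$ numbers,

$$x_i^1=E_i\theta,\qquad x_i^{j+1}=E_i\bar x^j\quad(1\le j<k),$$

where a bar denotes the average over agents. The standard survey is $k=2$. We write $x_i=x_i^1$, $z_i=x_i^2$ and $d_i=x_i-z_i$.

In practice agent $i$ predicts the average of $x^j$ over the *other* agents. The DM obtains $x_i^{j+1}$ by giving this answer weight $1-1/N$ and $x_i^j$ weight $1/N$. No answer affects the target of another answer by the same agent. Quadratic scoring therefore makes truthful reporting an equilibrium, as in Peker (2023), and we assume truthful reports.

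Let $Z_i=(x_i^2,\dots,x_i^k)$ and $D_i=(x_i^1-x_i^2,\dots,x_i^{k-1}-x_i^k)$. The *pivot* with slope $u\in\mathbb R^{k-1}$ is

$$F_u=\bar x+u\cdot\bar D,$$

and $R(u)$ denotes its risk. Pivots are exactly the combinations of $\bar x^1,\dots,\bar x^k$ whose weights sum to one. Let $u^*$ minimize $R$, and put $R^*=R(u^*)$ and $F^*=F_{u^*}$.

### 3.2 Dispersion as an indicator of the optimal slope

For linear combinations $f,f'$ of an agent's $k$ reports, define

$$S(f,f')=\frac1N\sum_{i=1}^N(f_i-\bar f)(f'_i-\bar f'),\qquad C(f,f')=E\,S(f,f').$$

We identify $S$ and $C$ with $k\times k$ matrices, and write $\|f\|_S^2=S(f,f)$ and $\|f\|_C^2=C(f,f)$. The DM observes $S$. We call $C$ the *dispersion matrix*. Put $b=C(D,x)\in\mathbb R^{k-1}$ and $B=C(D,Z)\in\mathbb R^{(k-1)\times(k-1)}$.

**Theorem 1.** *In every information structure:*

*(a) We have $b=E[(\theta-\bar x)\bar D]$ and $B=E[\bar D\bar D^\top]$. Hence the optimal slopes are the solutions of $Bu^*=b$, and*

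$$R(u)=R^*+(u-u^*)^\top B(u-u^*),\qquad R^*=R(0)-b\cdot u^*.$$

*(b) No affine function of $\bar x^1,\dots,\bar x^{k-1}$ has risk below $R^*$.*

Part (a) equates two regressions. One regresses the error $\theta-\bar x$ on $\bar D$ across questions, which requires outcomes. The other regresses $x$ on $Z$ across agents, with $D$ as instrument, which does not.

For $k=2$ and $B>0$, the optimal slope is

$$u^*=\frac{C(x,d)}{C(z,d)}=1+\frac{C(d,d)}{B}\ge1 .$$

Thus minimal pivoting never uses too large a slope, whatever the structure.

The proof treats average expectation as a linear operator, in the spirit of Samet (1998) and Allen et al. (2006). It extends the familiar identity that $C(x,x)$ equals the mean individual risk minus $R(0)$ (Krogh and Vedelsby, 1995).

### 3.3 The Instrumented Pivot estimator

Replacing $C$ by $S$ can produce a denominator near zero, so the algorithm adds a small multiple of the least-squares criterion. This is a k-class estimator (see Fuller, 1977), written in the penalized form of Rothenhäusler et al. (2021). Let $\Pi f$ be the fitted value from the regression of $f_i$ on $D_i$ across agents, with an intercept.

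**Definition 1 (The Instrumented Pivot algorithm).** *Let $\eta=k/N$ unless stated otherwise.*

1. *Elicit the reports and compute $S$.*
2. *Let $\hat u$ be the minimizer of smallest norm of $J(u)=\|\Pi(x-u\cdot Z)\|_S^2+\eta\|x-u\cdot Z\|_S^2$.*
3. *Return $x^{IP}=\bar x+\hat u\cdot\bar D$.*

For $k=2$, whenever the denominator is positive,

$$\hat u=\frac{S(x,d)S(z,d)+\eta S(x,z)S(d,d)}{S(z,d)^2+\eta S(z,z)S(d,d)}.\tag{2}$$

Two functions of $C$ govern the accuracy of $\hat u$. The first is $\sigma=\|e\|_C$, where $e=x-u^*\cdot Z$. The second is the smallest $\kappa\ge0$ such that $\|v\cdot D\|_C^2\le\kappa\,v^\top Bv$ for all $v$. It is always finite (Appendix A.1). For $k=2$ and $B>0$ it equals $u^*-1$.

**Lemma 1.** *Let $\eta>0$ and suppose $mC\preceq S\preceq MC$ with $0<m\le M$. Put $\delta=\max(|M-1|,|1-m|)$ and $\Xi=M+\delta^2/(m\eta)$. Then*

$$(\hat u-u^*)^\top B(\hat u-u^*)\le\eta\,\kappa\sigma^2\,\Xi^2 .$$

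The lemma needs no lower bound on the eigenvalues of $B$. This matters because reports of successive orders can be nearly collinear.

## 4 Results

### 4.1 Optimality on a single question

A *rule* is any measurable function of all the reports.

**Theorem 2.** *There is a universal constant $K$ such that, in every symmetric Gaussian structure:*

*(a) The supremum over $s$ of the risk of any rule is at least $R^*$, even if the rule depends on the covariance matrix of $(\theta,t_1,\dots,t_N)$.*

*(b) If $N>64k$, then for every $s$,*

$$E(\theta-x^{IP})^2\le R^*+K\,\frac{k\,\kappa\sigma^2}{N}.$$

Intuitively, the differences between agents supply $N-1$ independent observations on $C$. By Theorem 1, this is the only feature of the structure that the DM needs. In source models the bound has a form that involves neither the number of sources nor their variances.

**Corollary 1.** *Consider a source model with $N>64k$ and all sharing levels in $[\alpha,1-\alpha]$, where $\alpha>0$. Then*

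$$E(\theta-x^{IP})^2-R_{\rm full}\le\Big(1+\frac{Kk}{\alpha^2N}\Big)(R^*-R_{\rm full}).$$

*If also $N\ge Kk/\alpha^3$, the IP estimate is at least as accurate as a Bayesian who knows the entire structure, including $s$, and sees the first $k-1$ reports of every agent. If there are at most $k-1$ distinct sharing levels, then $x^{IP}=E[\theta\mid t_1,\dots,t_N]$ almost surely.*

For $k=2$, the second claim says that in such crowds one meta-prediction per agent is worth at least as much as complete knowledge of the model.

The next theorem gives the exact asymptotic cost of not knowing the covariances. Let $k=2$, and let $\mathcal C$ be the set of positive definite matrices with $C(x,z)>C(z,z)$. It contains every nonsingular dispersion matrix, since $\kappa<\infty$ forces $B>0$ when $C(d,d)>0$. For $C_0\in\mathcal C$, let $\mathcal M_N(\rho)$ be the set of symmetric Gaussian structures with $N$ agents, any $s$, and $\|C-C_0\|\le\rho$.

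**Theorem 3.** *Let $k=2$ and $C_0\in\mathcal C$, and compute $\kappa$ and $\sigma$ from $C_0$. Every sequence of rules $\hat\theta_N$ satisfies*

$$\lim_{\rho\to0}\ \liminf_{N\to\infty}\ \sup_{\mathcal M_N(\rho)}N\big(E(\theta-\hat\theta_N)^2-R^*\big)\ge\kappa\sigma^2 .$$

*The IP algorithm attains equality, also with $\limsup$ in place of $\liminf$.*

### 4.2 Benchmarks

Let $k=2$. Minimal pivoting (MP) is $F_1$. Knowledge-weighting (KW) uses weights that sum to one and make the weighted meta-prediction match $\bar x$. We take the weights of least Euclidean norm, which give the pivot with slope $S(x,z)/S(z,z)$. The SO estimate is the $1-\hat p_z$ sample quantile of the predictions, where $\hat p_z$ is the share of meta-predictions above $\bar x$.

**Theorem 4.** *Fix a source model and let $N\to\infty$. Then $C$ has a limit $C^\infty$. The simple average, MP, KW, SO and IP converge almost surely to pivots of the limiting averages, with respective slopes*

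$$0\;<\;1\;<\;\frac{C^\infty(x,z)}{C^\infty(z,z)}\;\le\;\sqrt{\frac{C^\infty(x,x)}{C^\infty(z,z)}}\;\le\;\frac{C^\infty(x,d)}{C^\infty(z,d)} .$$

*The risks of these limits have the following properties.*

*(a) They are nonincreasing in the order listed, and strictly decreasing unless all $\omega_g$ are equal.*

*(b) SO improves on the simple average by at least $(u_{SO}-1)\,C^\infty(x,x)$, where $u_{SO}$ is its slope.*

*(c) There is a sequence of two-source models along which the risks of the average and of SO tend to 1, while the risk of IP tends to 0.*

Parts (a) and (b) offer an explanation for the findings of Peker (2023). SO beats MP and KW, and at a given slope its guaranteed gain is proportional to the dispersion of predictions.

Part (c) arises when a widely shared source causes most of the disagreement in meta-predictions but little of the error. The table shows the limiting values for $V_1=V_2=1$, $\omega_1=0.1$, $\omega_2=0.99$ and $\varepsilon=0$.

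| | Average | MP | KW | SO | IP |
|---|---|---|---|---|---|
| Slope | 0 | 1 | 1.77 | 3.07 | 9.89 |
| Risk | 0.810 | 0.656 | 0.548 | 0.389 | 0.008 |

### 4.3 Probabilistic judgments

Suppose that the event of interest is $\{\theta>0\}$ in a source model, a threshold formulation as in Satopää et al. (2016). Agent $i$ reports its probability $q_i$ and her expectation $q_i'$ of the others' average probability. Rescaling $\theta$ does not change the event, so we normalize $\operatorname{Var}(\theta\mid t_i)=1$.

A calibrated probability requires the risk of the aggregate as well as its value. Dispersion reveals this too. With $\Phi$ the standard normal distribution function, the DM proceeds as follows.

1. Set $x_i=\Phi^{-1}(q_i)$ and $y_i=\Phi^{-1}(q'_i)$.
2. Let $\hat\beta$ be the positive root of $\beta^2=1+S(x,x)+\beta S(x,y)$.
3. Run the IP algorithm with $\hat\beta y_i$ in place of $z_i$, and put $\hat R=1-S(x,x)-\hat uS(x,d)$.
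4. Return $q^{IP}=\Phi(x^{IP}/\sqrt{\hat R})$, or $1/2$ if $\hat R\le0$.

**Theorem 5.** *Fix a source model with $\operatorname{Var}\varepsilon>0$. Consider a Bayesian who knows all the variances, has the prior $N(0,L^2)$ on $s$, and sees all the reports. As $L\to\infty$, her posterior probability of the event tends to $q^*=\Phi(F^*/\sqrt{R^*})$. As $N\to\infty$, $q^{IP}-q^*\to0$ almost surely.*

## 5 When is the IP algorithm effective in other structures?

Theorem 1 holds in every structure, but the dispersion on one question need not resemble its expectation. Some condition is therefore necessary.

To see this, take two source models with two agents, nonsingular dispersion matrices and different $u^*$. Replace each agent by $N/2$ copies with the same signal. The reports do not change. By inequality (7) in the appendix, every rule has a worst-case excess over $R^*$ that is bounded away from zero, however large $N$ is.

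The next theorem gives two sufficient conditions. The first is that the shape of $S$ is stable. The second is that the agents can predict the slope.

**Theorem 6.** *Consider any information structure.*

*(a) Let $0<\eta\le1/4$. Let $A$ be the event that $(1-\sqrt\eta)C\preceq cS\preceq(1+\sqrt\eta)C$ for some $c>0$. Then*

$$E\big[(x^{IP}-F^*)^2\,\mathbb 1_A\big]\le13(k-1)\,\eta\,\kappa\sigma^2 .$$

*The same holds if any other random positive semidefinite matrix is used in place of $S$.*

*(b) Let $k=2$, $\theta\in[0,1]$ and $\Lambda\ge1$. Let $\tilde u$ be any function of the reports with $|\tilde u|\le\Lambda$, and put $\Delta^2=\frac1N\sum_iE\operatorname{Var}(\tilde u\mid t_i)$. Then*

$$E(\theta-F_{\tilde u})^2\le\min_{|u|\le\Lambda}R(u)+\Lambda\Delta+4\Lambda\,E\,|S(x-\tilde uz,d)| .$$

The slope in (1) solves $S(x-\tilde uz,d)=0$. If it is defined and bounded by $\Lambda$, it can therefore lose to a fixed slope in $[-\Lambda,\Lambda]$ only to the extent that it surprises the agents.

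The event in part (a) has high probability in two important cases.

**Unresolved questions.** Suppose that the DM averages $S$ over independent questions drawn from one arbitrary structure. Each $S$ vanishes on the kernel of $C$ almost surely. By the law of large numbers, $\Pr(A)\to1$ for every fixed $\eta$ as the number of questions grows. The DM can thus approach the best pivot in any structure before a single outcome is known.

**Asymmetric Gaussian crowds.** Suppose that $\theta$ and the signals are jointly normal. Suppose also that, for each $f$, the largest eigenvalue of the covariance matrix of $(f_i-\bar f)_{i\le N}$ is at most $1/n$ of its trace. Disagreement is then spread over at least $n$ directions. The variance formula for normal quadratic forms gives $\operatorname{Var}S(f,f)\le2C(f,f)^2/n$. By polarization, every entry of $S$ in a $C$-orthonormal basis has variance at most $2/n$. Markov's inequality gives $\Pr(A)\ge1-2k^2/(n\eta)$.

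## 6 Conclusion

For Bayesian agents with a common prior, the expected covariances of predictions and meta-predictions across agents determine the best pivot. In symmetric Gaussian crowds one question is enough to estimate them, and the resulting algorithm is asymptotically minimax among all rules.

Optimality among all rules is proved only for symmetric Gaussian structures, and the exact constant only for two reports. The algorithm has not been tested on experimental data. Reporting noise inflates the diagonal of $S$ and biases the slope, so applications to human forecasters will need to estimate and remove it.

# Appendices

## A Proofs

### A.1 Theorem 1

Write $\langle U,V\rangle=E[UV]$. Each $E_i$ is an orthogonal projection on $L^2$. Hence $P=\frac1N\sum_iE_i$ is self-adjoint, satisfies $0\preceq P\preceq I$, and fixes constants. By induction, $x_i^j=E_iP^{j-1}\theta$ and $\bar x^j=P^j\theta$.

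If $f_i=E_iU$ and $f_i'=E_iV$ for all $i$, then

$$C(f,f')=\frac1N\sum_i\langle U,E_iV\rangle-\langle PU,PV\rangle=\langle PU,(I-P)V\rangle.\tag{3}$$

The $j$-th coordinate $D^j$ of $D$ corresponds to $U=P^{j-1}(I-P)\theta$, and $x^{l+1}$ corresponds to $V=P^l\theta$. Therefore

$$C(D^j,x^{l+1})=\langle P^j(I-P)\theta,\;P^l(I-P)\theta\rangle .$$

The variable $P^l(I-P)\theta$ equals $\theta-\bar x$ for $l=0$ and $\bar D^l$ for $l\ge1$. This gives the formulas for $b$ and $B$. The rest of (a) is the least-squares projection of $\theta-\bar x$ on $\bar D$.

For (b), note that

$$(I-P)\Big(\theta-w_0-\sum_{j=1}^{k-1}w_j\bar x^j\Big)=\theta-F_w,\qquad w=(w_1,\dots,w_{k-1}),\tag{4}$$

and that $I-P$ has norm at most one.

Finally, write $v\cdot D_i=E_iU$. Then $v^\top Bv=\langle PU,PU\rangle$. If this is zero, (3) gives $\|v\cdot D\|_C=0$. Both are positive semidefinite forms in finitely many variables, so $\kappa<\infty$. ∎

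### A.2 Lemma 1

Since $-\delta C\preceq S-C\preceq\delta C$, we have $|S(f,f')-C(f,f')|\le\delta\|f\|_C\|f'\|_C$. By Theorem 1, $C(e,w\cdot D)=0$ for all $w$. Hence

$$|S(e,w\cdot D)|\le\delta\sigma\|w\cdot D\|_C\le\delta\sigma\|w\cdot D\|_S/\sqrt m .$$

It follows that $\|\Pi e\|_S^2\le\delta^2\sigma^2/m$, and so $J(u^*)\le\eta\sigma^2\Xi$.

Put $v=\hat u-u^*$. Minimizing $J$ is a least-squares problem for the quadratic form $f\mapsto\|\Pi f\|_S^2+\eta\|f\|_S^2$. By Pythagoras,

$$\|\Pi(v\cdot Z)\|_S^2+\eta\|v\cdot Z\|_S^2=J(u^*)-J(\hat u)\le\eta\sigma^2\Xi .$$

Therefore

$$\begin{aligned}
v^\top Bv=C(v\cdot Z,v\cdot D)&\le S(v\cdot Z,v\cdot D)+\delta\|v\cdot Z\|_C\|v\cdot D\|_C\\
&\le\|v\cdot D\|_C\Big(\sqrt M\,\|\Pi(v\cdot Z)\|_S+\frac{\delta}{\sqrt m}\|v\cdot Z\|_S\Big)\\
&\le\sqrt{\kappa\,v^\top Bv}\;\sqrt\Xi\;\sqrt{\eta\sigma^2\Xi},
\end{aligned}$$

where the last step uses Cauchy–Schwarz. Squaring and cancelling gives the claim. ∎

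### A.3 Theorem 2

We use a version of the classical minimax argument for location parameters (Girshick and Savage, 1951).

**Lemma 2.** *Let $W$ and $U$ be real random variables with $EW^2<\infty$, and let $T$ be a random vector. For every measurable $f$,*

$$\sup_{s\in\mathbb R}E\big(W-f(s+U,T)\big)^2\ge E\operatorname{Var}(W\mid T).$$

*Proof.* Let $\chi=\mathbb 1(|U|\le a)$ and $L>a$. Average over $s\in[-L,L]$ and substitute $y=s+U$. The supremum is at least

$$\frac1{2L}\int_{|y|\le L-a}E\big[(W-f(y,T))^2\chi\big]\,dy\ge\Big(1-\frac aL\Big)\inf_\varphi E\big[(W-\varphi(T))^2\chi\big].$$

The infimum equals $E[W^2\chi]-E\big[E[W\chi\mid T]^2/E[\chi\mid T]\big]$, with $0/0=0$. The ratio is at most $E[W^2\mid T]$. Let $L\to\infty$ and then $a\to\infty$, using dominated convergence. ∎

**Distribution of the reports.** By normality and symmetry, the report vector $r_i\in\mathbb R^k$ equals $(s,\dots,s)$ plus a linear function of $t_i$, with the same function for every agent. The covariances of $r_i$ with $\theta$ and with $\bar r$ do not depend on $i$. The deviations $(r_i-\bar r)_{i\le N}$ are thus uncorrelated with $(\theta,\bar r)$, and hence independent of it.

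Symmetry also gives $\operatorname{Cov}(r_i,r_l)=\Gamma\,\mathbb 1(i=l)+\Gamma'$ for some matrices $\Gamma,\Gamma'$. Let $n=N-1$. Expand the deviations in an orthonormal basis of the vectors in $\mathbb R^N$ whose entries sum to zero. This gives $n$ independent $N(0,\Gamma)$ vectors, whose outer products sum to $NS$. In particular $\Gamma=NC/n$.

**Part (a).** Put $W=\theta-\bar x$, $U=\bar x-s$ and $T=(\bar D,(r_i-\bar r)_{i\le N})$. These are centered and jointly normal, and their law does not depend on $s$. By the independence above,

$$E[W\mid T]=u^*\cdot\bar D,\qquad\operatorname{Var}(W\mid T)=R^*.$$

Every rule can be written as $\bar x+f(\bar x,T)$, so Lemma 2 proves (a).

**Part (b).** The slope $\hat u$ depends only on the deviations. Independence and Theorem 1 give

$$E(\theta-x^{IP})^2=R^*+E\big[(\hat u-u^*)^\top B(\hat u-u^*)\big].\tag{5}$$

If $C=0$, then $B=0$ and we are done. Otherwise let $k'\le k$ be the rank of $C$. The matrix $S$ vanishes on the kernel of $C$. In a $C$-orthonormal basis of a complement, it equals $X^\top X/n$, where $X$ is an $n\times k'$ standard normal matrix. Let $m$ and $M$ be the extreme eigenvalues of $X^\top X/n$. By Lemma 1, it suffices to bound $E\,\Xi^4$ by a universal constant when $n\ge64k$.

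By Davidson and Szarek (2001, Theorem II.13), each of the events

$$\sqrt{nM}>\sqrt n+\sqrt k+t,\qquad\sqrt{nm}<\sqrt n-\sqrt k-t$$

has probability at most $e^{-t^2/2}$. Outside these events $\delta\le2h+h^2$, where $h=(\sqrt k+t)/\sqrt n$. Each fixed moment of $M$ and of $\delta^2/\eta$ is therefore bounded by a universal constant.

It remains to control $1/m$. We have $1/m\le n\operatorname{tr}(X^\top X)^{-1}$. Each diagonal entry of $(X^\top X)^{-1}$ is the reciprocal of a chi-square variable with $\ell=n-k'+1$ degrees of freedom. Its 16th moment is

$$\prod_{j=1}^{16}(\ell-2j)^{-1}\le(2/n)^{16}.$$

By Minkowski's inequality, $E\,m^{-16}\le(2k)^{16}$. Taking $t=\sqrt n/4$ above gives $\Pr(m<1/4)\le e^{-n/32}\le e^{-2k}$. Cauchy–Schwarz now gives

$$E\,m^{-8}\le4^8+(2k)^8e^{-k},$$

which is bounded in $k$. Another application of Cauchy–Schwarz bounds $E\,\Xi^4$. ∎

### A.4 Corollary 1

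In a source model, $E_i\bar t_g=p_gt_{ig}$, so $P\bar t_g=p_g\bar t_g$. Also

$$E[\theta\mid t_1,\dots,t_N]=s+\sum_g\frac{\omega_g}{p_g}\,\bar t_g .$$

The terms of the sum are independent, with variances $\nu_g=V_g\omega_g/p_g$. The operator $P$ annihilates the residual $\theta-E[\theta\mid t_1,\dots,t_N]$. Write $u(p)=\sum_ju_jp^{j-1}$. Equations (3) and (4) give

$$\begin{aligned}
C(x^j,x^l)&=\sum_g\nu_g\,p_g^{\,j+l-1}(1-p_g),\\
R(u)-R_{\rm full}&=\sum_g\nu_g(1-p_g)^2\big(1-p_gu(p_g)\big)^2 .
\end{aligned}\tag{6}$$

Consequently

$$\sigma^2=\sum_g\nu_gp_g(1-p_g)\big(1-p_gu^*(p_g)\big)^2\le(R^*-R_{\rm full})/\alpha .$$

Moreover,

$$\|v\cdot D\|_C^2=\sum_g\nu_gp_g(1-p_g)^3v(p_g)^2,\qquad v^\top Bv=\sum_g\nu_gp_g^2(1-p_g)^2v(p_g)^2,$$

so $\kappa\le1/\alpha$. Theorem 2(b) gives the first claim.

By the independence shown in A.3, the Bayesian in the second claim uses $s+\sum_{j<k}w_j(\bar x^j-s)$ for some $w$. Her risk exceeds $R_{\rm full}$ by $\sum_g\nu_g(1-p_gw(p_g))^2$. By (6), $R^*-R_{\rm full}$ is at most $(1-\alpha)^2$ times this amount. The claim follows because $(1+\alpha)(1-\alpha)^2\le1$.

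For the last claim, choose $u(p)$ to interpolate $1/p$ at the distinct sharing levels. Then $R^*=R_{\rm full}$, so $x^{IP}$ has risk $R_{\rm full}$ and equals the full-information expectation. ∎

### A.5 Theorem 3

**Every $C\in\mathcal C$ occurs for large $N$.** Put $\mu_1=C(x,z)/C(x,x)$ and $\mu_2=C(z,z)/C(x,x)$. Then $\mu_1^2<\mu_2<\mu_1$, so $0<\mu_1<1$. Define

$$a=\sqrt{\frac{\mu_2-\mu_1^2}{\mu_1-\mu_1^2}},\qquad p_1=(1-a)\mu_1,\qquad p_2=p_1+a .$$

Both points lie in $(0,1)$. With weights $1-\mu_1$ and $\mu_1$, they have first two moments $\mu_1$ and $\mu_2$.

For $N>1/p_1$, put $\omega_g=(Np_g-1)/(N-1)$ and $\varepsilon=0$. Choose $V_g$ so that $\nu_gp_g(1-p_g)$ equals $C(x,x)$ times the weight of $p_g$. By (6), this source model has dispersion matrix $C$. The required size of $N$ is uniform on compact subsets of $\mathcal C$.

**Lower bound.** Under $C_0$, the combinations $e/\sigma$ and $d/\|d\|_{C_0}$ form an orthonormal basis. Let $C_\tau$ be the form with matrix $\begin{pmatrix}1&\tau\\ \tau&1\end{pmatrix}$ in this basis. Fix $h>0$ so small that $C_\tau\in\mathcal C$ and $\|C_\tau-C_0\|\le\rho$ for $|\tau|\le h$. Realize each $C_\tau$ as above, and write $u^*_\tau$, $B_\tau$ and $R^*_\tau$ for its quantities.

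Differentiating $C_\tau(x-u_\tau^*z,d)=0$ at $\tau=0$ gives $\dot u_0^*=\sigma\|d\|_{C_0}/B_0$. The Fisher information $I_\tau$ of one $N(0,C_\tau)$ observation is continuous in $\tau$, and $I_0=1$.

Give $\tau$ a prior $\pi$ and apply Lemma 2 to the mixture law of $(W,U,T)$. The law of total variance shows that every rule satisfies

$$\sup_{\tau,s}\big(E(\theta-\hat\theta_N)^2-R^*_\tau\big)\ge E\big[\bar d^{\,2}\,(u_\tau^*-\varphi(T))^2\big],\qquad\varphi(T)=E[u^*_\tau\mid T].\tag{7}$$

This step also applies to a prior on any two symmetric Gaussian structures, as used in Section 5.

Given $\tau$, the statistic $T$ is equivalent to $N-1$ independent $N(0,\frac N{N-1}C_\tau)$ vectors together with an independent $\bar d\sim N(0,B_\tau)$. Define a new law by multiplying the density of $\bar d$ by $\bar d^{\,2}/B_\tau$. The right side of (7) is at least $\min_\tau B_\tau$ times the Bayes mean squared error of $\varphi(T)$ under the new law. Under that law, $T$ has Fisher information

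$$\mathcal I_\tau=(N-1)I_\tau+\tfrac32(\dot B_\tau/B_\tau)^2 .$$

Take $\pi$ to be a smooth density on $[-h,h]$ that vanishes at the endpoints and has finite Fisher information $\mathcal I(\pi)$. By the van Trees inequality (Gill and Levit, 1995), the right side of (7) is at least

$$\min_{|\tau|\le h}B_\tau\cdot\frac{\big(\int\dot u^*_\tau\,\pi(\tau)\,d\tau\big)^2}{\int\mathcal I_\tau\,\pi(\tau)\,d\tau+\mathcal I(\pi)} .$$

Multiply by $N$, let $N\to\infty$, and then let $h\to0$. The limit is $\sigma^2\|d\|_{C_0}^2/B_0=\kappa\sigma^2$.

**Upper bound.** By (5), the excess risk of IP depends only on $N$ and $C$. Consider dispersion matrices that converge to some $C\in\mathcal C$ as $N\to\infty$. From (2),

$$\hat u-u^*=\frac{S(e,d)S(z,d)+\eta S(e,z)S(d,d)}{S(z,d)^2+\eta S(z,z)S(d,d)} .$$

Here $S\to C$ in probability and $\sqrt N\eta\to0$. The variable $S(e,d)$ is an average of $N-1$ independent products of two independent centered normal variables. Thus $\sqrt N\,S(e,d)$ converges in law to $N(0,\sigma^2\|d\|_C^2)$.

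It follows that $NB(\hat u-u^*)^2$ converges in law to $\kappa\sigma^2\chi^2_1$, with $\kappa\sigma^2$ evaluated at $C$. Lemma 1 and the bound on $E\,\Xi^4$ show that this sequence is bounded in $L^2$, so its expectation converges too. The convergence is therefore uniform on compact subsets of $\mathcal C$. Continuity of $\kappa\sigma^2$ in $C$ completes the proof. ∎

### A.6 Theorem 4

Let $z_i'=E_ix_l$ for $l\ne i$, so that $z_i=z_i'+(x_i-z_i')/N$. We have

$$x_i=s+\sum_g\omega_gt_{ig},\qquad z_i'=s+\sum_g\omega_g^2t_{ig}.$$

Given the sources, the pairs $(x_i,z'_i)$ are i.i.d. normal. Their means are $x_\infty=s+\sum_g\omega_g\xi_g$ and $z_\infty=s+\sum_g\omega_g^2\xi_g$, and their covariance matrix is

$$C^\infty=\sum_gV_g\omega_g(1-\omega_g)\begin{pmatrix}1&\omega_g\\ \omega_g&\omega_g^2\end{pmatrix}.$$

Hence $S\to C^\infty$ almost surely, and $C\to C^\infty$ by (6). Since $C^\infty(z,d)>0$, this gives the limits of all the rules except SO.

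Write $c_x^2=C^\infty(x,x)$, $c_z^2=C^\infty(z,z)$ and $c=C^\infty(x,z)$. By the Glivenko–Cantelli theorem, $1-\hat p_z\to\Phi((x_\infty-z_\infty)/c_z)$, whether $z_i$ or $z_i'$ is used. The corresponding sample quantile of the predictions converges to $x_\infty+(c_x/c_z)(x_\infty-z_\infty)$, as claimed.

We have $c_z^2<c\le c_xc_z$, with equality exactly when all $\omega_g$ are equal. Thus $1<c/c_z^2\le c_x/c_z$. The IP slope $(c_x^2-c)/(c-c_z^2)$ is strictly decreasing in $c$ and equals $c_x/c_z$ at $c=c_xc_z$. This proves the order of the slopes, with strict inequalities unless all $\omega_g$ are equal.

The limiting pivot with slope $u$ has risk

$$R^\infty(u)=\operatorname{Var}\varepsilon+\sum_gV_g(1-\omega_g)^2(1-u\omega_g)^2=R^\infty(0)-2u(c_x^2-c)+u^2(c-c_z^2).$$

This is strictly decreasing up to the IP slope, which proves (a).

For fixed $u>0$, the gain $R^\infty(0)-R^\infty(u)$ is decreasing in $c$. At $u=c_x/c_z$ and $c=c_xc_z$ it equals $c_x^2(u-1)$, which proves (b).

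For (c), take $V_1=V_2=1$, $\varepsilon=0$, $\omega_1=\gamma$ and $\omega_2=1-\gamma^2$, and let $\gamma\to0$. Then $R^\infty(0)\to1$ and $R^\infty(1/\gamma)\le\gamma^2$. Also $c_x^2\sim\gamma$ and $c_z^2\sim\gamma^2$, so $\gamma u_{SO}\to0$. Therefore

$$R^\infty(0)\ge R^\infty(u_{SO})\ge(1-\gamma)^2(1-\gamma u_{SO})^2\to1 .\qquad∎$$

### A.7 Theorem 5

Under the normalization, $q_i=\Phi(E_i\theta)$, so step 1 recovers $x_i$. For $l\ne i$,

$$q'_i=E_i\Phi(x_l)=\Phi(z'_i/\beta),\qquad\beta^2=1+\operatorname{Var}(x_l\mid t_i).$$

The Bayesian knows $\beta$, so for her the reports are equivalent to $(\bar x,T)$.

By A.3, $\theta-F^*$ is $N(0,R^*)$ and independent of $T$. Given $T$, its covariance with $\bar x=s+U$ does not depend on $L$, while the variance of $\bar x$ is at least $L^2$. Its conditional law at any fixed value of $(\bar x,T)$ therefore tends to $N(0,R^*)$. This proves the first claim.

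For the second claim,

$$\operatorname{Var}(x_l\mid t_i)=\operatorname{Var}x_l-\operatorname{Var}z_i'=\sum_gV_g(\omega_g-\omega_g^3)=C^\infty(x,x)+C^\infty(x,z).$$

Since $S(x,y)\to C^\infty(x,z)/\beta$, the number $\beta$ is the unique positive root of the limit of the equation in step 2. Hence $\hat\beta\to\beta$ almost surely. As in A.6, $\hat u$ and $u^*$ then have the same limit, and so do $x^{IP}$ and $F^*$.

Each agent has risk 1, so $R(0)=1-C(x,x)$. Theorem 1 gives $R^*=1-C(x,x)-u^*C(x,d)$. Thus $\hat R$ and $R^*$ have the same limit, which is at least $\operatorname{Var}\varepsilon>0$. Continuity of $\Phi$ finishes the proof. ∎

### A.8 Theorem 6

**Part (a).** Multiplying $S$ by $c>0$ does not change $\hat u$. On $A$, Lemma 1 therefore applies with $\delta=\sqrt\eta$, $m\ge1/2$ and $M\le3/2$. This gives $\Xi^2\le(7/2)^2<13$. The proof of that lemma uses only that $S$ is a positive semidefinite form satisfying the stated bounds, so it covers any replacement for $S$.

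Since $B=E[\bar D\bar D^\top]$, the vector $\bar D$ lies in the range of $B$ almost surely. With $v=\hat u-u^*$ and $B^+$ the pseudoinverse,

$$(x^{IP}-F^*)^2=(v\cdot\bar D)^2\le(v^\top Bv)\,(\bar D^\top B^+\bar D).$$

The last factor has expectation $\operatorname{rank}B\le k-1$, which proves (a).

**Part (b).** Fix $|u|\le\Lambda$. Put $v=\tilde u-u$ and $\tilde e_i=x_i-\tilde uz_i$. Then

$$(\theta-F_{\tilde u})^2-(\theta-F_u)^2\le-2v\bar d\,(\theta-F_{\tilde u}).$$

For every $i$,

$$\theta-F_{\tilde u}=(\theta-x_i)-\tilde u(\bar x-z_i)+(\tilde e_i-\bar{\tilde e}).$$

Multiply by $vd_i$, average over $i$ and take expectations. Agent $i$ knows $d_i$, and $E_i(\theta-x_i)=E_i(\bar x-z_i)=0$. Hence

$$E\big[v\bar d(\theta-F_{\tilde u})\big]=E\big[vS(\tilde e,d)\big]+\frac1N\sum_iE\Big[d_i\big(\operatorname{Cov}(\tilde u,\theta\mid t_i)-\operatorname{Cov}(v\tilde u,\bar x\mid t_i)\big)\Big].$$

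Both $\theta$ and $\bar x$ lie in $[0,1]$, so their conditional standard deviations are at most $1/2$. The map $y\mapsto y(y-u)$ is $3\Lambda$-Lipschitz on $[-\Lambda,\Lambda]$. The difference of the two covariances is therefore at most $\frac12(1+3\Lambda)\sqrt{\operatorname{Var}(\tilde u\mid t_i)}$ in absolute value.

Since $p(1-p)^2\le4/27$ on $[0,1]$,

$$\frac1N\sum_iEd_i^2=\langle\theta,P(I-P)^2\theta\rangle\le\frac4{27}\operatorname{Var}\theta\le\frac1{27}.$$

By Cauchy–Schwarz and $|v|\le2\Lambda$, the excess risk over $R(u)$ is at most

$$4\Lambda\,E|S(\tilde e,d)|+\frac{1+3\Lambda}{\sqrt{27}}\,\Delta .$$

For $\Lambda\ge1$ we have $(1+3\Lambda)/\sqrt{27}\le\Lambda$, which proves (b). ∎
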